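# The quadratic assignment problem: how many auxiliary variables a cut needs to strengthen the linearization of Xia and Yuan

Claude

*Autonomous unpublished manuscript*

### and the integrality gap of the linearization of Adams and Johnson

**Abstract.** The linearization of Xia and Yuan is a small model of the quadratic assignment problem. Huber and Riedl showed that it is weaker than the linearization of Adams and Johnson and strengthened it by $ab$-cuts, each of which contains one auxiliary variable. We ask how much can be gained from all cuts that contain at most $s$ auxiliary variables.

For the maximization problem with nonnegative coefficients, we determine the worst-case integrality gap for every $s$ up to logarithmic factors. It falls like $n/s$ until $s=\sqrt n$, stays at $\sqrt n$ until $s=n^{3/2}$, and then falls like $n^2/s$. We also prove that the integrality gap of the linearization of Adams and Johnson is $\Theta(\sqrt{n/\log n})$. The proof yields a randomized approximation algorithm with this ratio, which improves on the ratio $O(\sqrt n)$ of Makarychev, Manokaran and Sviridenko.

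**Keywords:** quadratic assignment problem · linearization · sparse cutting planes · integrality gap · randomized rounding

## 1 The maximum quadratic assignment problem

The quadratic assignment problem (QAP) asks for a best assignment of $n$ items to $n$ locations when items interact in pairs. Let $P=(p_{ak})$ and $D=(d_{bl})$ be nonzero, nonnegative $n\times n$ matrices with zero diagonals. They need not be symmetric. Denote the set of permutation matrices by $X_n$ and its convex hull by $LX_n$. We consider

$$
\mathrm{OPT}=\max_{x\in X_n}f(x,x),\qquad\text{where}\quad f(X,Y)=\sum_{a,b,k,l=1}^n p_{ak}d_{bl}X_{ab}Y_{kl}.
$$

The problem is often solved through a linearization, and one then has to choose between a small model and a strong one. Huber and Riedl [6] proposed to start from a small model and add cuts projected from a strong one. They introduced a first family of such cuts and left the development of further families to future work. We investigate how many auxiliary variables these further cuts have to couple in order to improve the bound in the worst case.

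The relaxations are presented in Sec. 2. In Sec. 3 we determine the integrality gap of the strong model (Thm. 1). Using the same rounding method, we determine in Sec. 4 how the gap of the small model depends on the cuts allowed (Thm. 2).

*Remark 1 (Notation).* The indices $a,k$ denote items and $b,l$ denote locations. For a nonnegative array $y$ we write $q(y)=\sum p_{ak}d_{bl}y_{abkl}$. The matrix with all entries $1/n$ is denoted by $U$.

A nonnegative matrix is *substochastic* if all its row and column sums are at most 1. A *matching* is a substochastic 0/1 matrix, which we identify with a set of pairs. By Birkhoff's theorem, every substochastic matrix is the mean of a random matching, and every element of $LX_n$ is the mean of a random permutation matrix. Both can be sampled in polynomial time. Throughout, $n$ is sufficiently large.

## 2 Relaxations of the QAP

### 2.1 The relaxation of Adams and Johnson

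Adams and Johnson [1] replace $x_{ab}x_{kl}$ by a variable $y_{abkl}\ge0$, which we set to zero if $a=k$ or $b=l$. Their relaxation maximizes $q(y)$ subject to $x\in LX_n$, $y_{abkl}=y_{klab}$ and

$$
\sum_k y_{abkl}=x_{ab}\quad(l\ne b),\qquad \sum_l y_{abkl}=x_{ab}\quad(k\neq a).\tag{1}
$$

We denote its value by $v_{AJ}$. Its integrality gap is $\Gamma_{AJ}(n)=\sup_{P,D}v_{AJ}/\mathrm{OPT}$.

### 2.2 The relaxation of Xia and Yuan and its closures

Following Kaufman and Broeckx [7], Xia and Yuan [11] use only $n^2$ auxiliary variables $z_{ab}$. These represent

$$
z_{ab}(x)=x_{ab}\sum_{k,l}p_{ak}d_{bl}x_{kl},
$$

and the objective function is $\sum z_{ab}$. A *cut* is an inequality

$$
\sum_{a,b}\lambda_{ab}z_{ab}\le\varphi(x),\qquad \lambda\ge0,\quad \varphi\text{ affine},
$$

that holds at $(x,z(x))$ for all $x\in X_n$. We call it an *$s$-cut* if $\lambda$ has at most $s$ nonzero entries. There is no restriction on $\varphi$.

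Let $v_s$ be the maximum of $\sum z_{ab}$ over all $(x,z)$ with $x\in LX_n$ that satisfy every $s$-cut, and let

$$
\Gamma(n,s)=\sup_{P,D}v_s/\mathrm{OPT}.
$$

*Remark 2 (Minimization).* In [6, 11] the objective function is minimized. For that version a relaxation can have value 0 while the optimum is positive, so the plain ratio is not informative.

Given a minimization instance $(P,D')$ with nonnegative coefficients, choose $c\ge\max d'_{bl}$ and put $d_{bl}=c-d'_{bl}$ for $b\ne l$. The substitution $z'_{ab}=c\left(\sum_kp_{ak}\right)x_{ab}-z_{ab}$ converts one version into the other. It is compatible with (1) and preserves the set of auxiliary variables in each inequality. The constraints of Xia and Yuan and the $ab$-cuts thereby become 1-cuts. For the minimization problem, our ratios compare savings relative to the trivial bound $c\sum p_{ak}$.

### 2.3 Further results on these relaxations

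Hof and Walter [5] extended the comparison in [6]. They showed that the relaxation of Adams and Johnson dominates every formulation in which each inequality uses only one row or one column of $z$. Neither paper bounds the size of the difference. The strength of sparse cuts for general polytopes was studied by Dey, Molinaro and Wang [2], who count all variables of a cut.

Nagarajan and Sviridenko [9] gave an $O(\sqrt n\log^2n)$-approximation for the maximum QAP. Makarychev, Manokaran and Sviridenko [8] improved the ratio to $O(\sqrt n)$ and proved $\Gamma_{AJ}(n)=O(\sqrt n)$, which matches a lower bound from [9] up to logarithmic factors. To our knowledge, these are the best previous upper bounds.

For two independent random graphs, the optimal assignment and algorithms to find it are analyzed in [3, 4]. The density $\sqrt{\log n/n}$ used in our lower bound is the critical density of [4].

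## 3 The integrality gap of the linearization of Adams and Johnson

After a short account of two rounding tools, we will prove an upper bound for a weakened form of the relaxation. This generality is needed in Sec. 4. Subsequently, we will show that the bound is tight.

### 3.1 Theory on rounding fractional assignments

Both lemmas in this subsection are variants of steps in [8]. The use of star packings, which underlies the second one, goes back to [9].

Let $M$ be the maximum of $f(X,Y)$ over all substochastic $X$ and $Y$.

**Lemma 1.** *From substochastic $X,Y$ one can sample in polynomial time a permutation with expected value at least $f(X,Y)/16$. In particular, $M\le16\,\mathrm{OPT}$.*

*Proof.* Draw independent matchings with means $X$ and $Y$. Color every item and every location red or blue, independently and uniformly. Keep the red–red pairs of the first matching and the blue–blue pairs of the second, and extend them to a permutation. If $p_{ak}d_{bl}>0$, then $a\ne k$ and $b\ne l$, so this term survives the coloring with probability $1/16$. ∎

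For a nonnegative matrix $X$, let $\sigma_{ab}(X)$ be the sum of row $a$ plus the sum of column $b$. The matrix $\bar X$ with entries $X_{ab}/\sigma_{ab}(X)$, where $0/0=0$, is substochastic. We control this normalization by Jensen's inequality, which for positive random variables gives

$$
\mathbb E\left[\frac1{\sigma\sigma'}\right]\ge\frac1{\mathbb E\sigma\cdot\mathbb E\sigma'}.\tag{2}
$$

**Lemma 2.** *Let $\nu$ be substochastic, and let $y\ge0$ satisfy*

$$
\sum_ay_{abkl}\le\nu_{kl},\qquad\sum_by_{abkl}\le\nu_{kl},\qquad\sum_{b,k,l}y_{abkl}\le1,\qquad\sum_{a,k,l}y_{abkl}\le1
$$

*for all values of the free indices. Then $q(y)\le16M$.*

*Proof.* Let the $Y_{kl}$ be independent 0/1 variables with means $\nu_{kl}$, and put

$$
X_{ab}=\sum_{k,l:\,\nu_{kl}>0}Y_{kl}\,y_{abkl}/\nu_{kl}.
$$

Fix a quadruple with $y_{abkl}>0$ and condition on $Y_{kl}=1$. The pair $(k,l)$ contributes at most 1 to row $a$ of $X$, and all other pairs together contribute at most 1 in expectation. The same holds for column $b$ of $X$, and for row $k$ and column $l$ of $Y$. Thus $\sigma_{ab}(X)$ and $\sigma_{kl}(Y)$ have conditional mean at most 4.

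Under the condition we also have $X_{ab}\ge y_{abkl}/\nu_{kl}$. By (2), $\mathbb E[\bar X_{ab}\bar Y_{kl}]\ge y_{abkl}/16$. Hence $M\ge\mathbb Ef(\bar X,\bar Y)\ge q(y)/16$. ∎

### 3.2 Bounds on $\Gamma_{AJ}(n)$

**Theorem 1.** *We have $\Gamma_{AJ}(n)=\Theta(\sqrt{n/\log n})$. Furthermore, a randomized polynomial-time algorithm finds a permutation with expected value $\Omega(\sqrt{\log n/n})\cdot v_{AJ}$.*

To prove the upper bound, we consider $x\in LX_n$ and $y\ge0$ that satisfy, for some $r\ge1$,

$$
\sum_ky_{abkl}\le x_{ab},\qquad\sum_ly_{abkl}\le x_{ab},\tag{3}
$$

$$
\sum_ay_{abkl}\le r\,x_{kl},\tag{4}
$$

$$
\sum_by_{abkl}\le r\,x_{kl}.\tag{5}
$$

The relaxation of Adams and Johnson implies these constraints with $r=1$.

**Proposition 1.** *Let $\kappa$ be an integer with $1\le\kappa\le n^{1/3}$, and let $\tau=\lceil\sqrt{n/\kappa}\,\rceil$. If (3)–(5) hold, then*

$$
q(y)\le(20\,r\kappa8^\kappa+53\,\tau)\,M.
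$$

*Proof.* Put $\delta=8^{-\kappa}/(2\kappa)$ and

$$
K_{ab}=\Big\{k:\delta p_{ak}>\sum_{a'}x_{a'b}p_{a'k}\Big\},\qquad L_{ab}=\Big\{l:\delta d_{bl}>\sum_{b'}x_{ab'}d_{b'l}\Big\}.
$$

Markov's inequality gives

$$
\sum_{a:\,k\in K_{ab}}x_{ab}\le\delta\quad\forall b,k,\qquad\qquad\sum_{b:\,l\in L_{ab}}x_{ab}\le\delta\quad\forall a,l.\tag{6}
$$

Sort $K_{ab}$ by nonincreasing $p_{ak}$ and $L_{ab}$ by nonincreasing $d_{bl}$. Denote the $i$-th values by $p^{ab}_i$ and $d^{ab}_i$, and set them to zero beyond the end of the respective list. We split the terms of $q(y)$ into three groups.

1. Let $k\notin K_{ab}$ or $l\notin L_{ab}$. By (5), the terms with $l\notin L_{ab}$ sum to at most
$$
\frac1\delta\sum_{a,k,l}p_{ak}\Big(\sum_{b'}x_{ab'}d_{b'l}\Big)\sum_by_{abkl}\le\frac r\delta f(x,x).
$$
By (4), the same holds for the terms with $k\notin K_{ab}$. This group contributes at most $4r\kappa8^\kappa M$.

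2. Let $k\in K_{ab}$ and $l\in L_{ab}$, with at least one of them among the first $\tau$ of its list. By (3), these entries of $y$ sum to at most $2\tau x_{ab}$ for each $(a,b)$. After division by $r+2\tau$, they satisfy the assumptions of Lemma 2 with $\nu=x$. This group contributes at most $16(r+2\tau)M$.

3. Let both $k$ and $l$ come after position $\tau$. By (3), Birkhoff's theorem and the rearrangement inequality, this group contributes at most $\sum_{a,b}x_{ab}\sum_{i>\tau}p_i^{ab}d_i^{ab}$. For $i>\kappa\tau$ we argue as in [8]: since $p^{ab}_i\le\sum_kp_{ak}/(\kappa\tau)$, these terms sum to at most
$$
\frac n{\kappa\tau}f(x,U)\le\tau M.
$$
The terms with $\tau<i\le\kappa\tau$ sum to at most $\tau R$, where
$$
R=\sum_{a,b}x_{ab}\sum_{j=1}^\kappa p^{ab}_{j\tau}d^{ab}_{j\tau}.
$$

Lemma 3 will show that $R\le20M$. Adding the bounds proves the claim. ∎

The remaining estimate is the source of the logarithmic gain. It collects $\kappa$ terms for every pair $(a,b)$ while losing only a constant factor.

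**Lemma 3.** *In the notation of the preceding proof, $R\le20M$.*

*Proof.* Let $j\le\kappa$ satisfy $j\tau\le\min(|K_{ab}|,|L_{ab}|)$. Other values of $j$ contribute nothing to $R$. The $j$-th *cell* of $(a,b)$ consists of all $(k,l)$ such that $k$ has its position in $((j-1)\tau,j\tau]$ in $K_{ab}$ and $l$ has position at most $j\tau$ in $L_{ab}$. The cell has $j\tau^2$ elements, and each of them satisfies $p_{ak}d_{bl}\ge p^{ab}_{j\tau}d^{ab}_{j\tau}$. Different cells of $(a,b)$ use disjoint rows.

Let $Y$ have independent 0/1 entries with mean $\rho=1/(\kappa\tau^2)\le1/n$. Let $\mathcal E_{ab}$ be the event that $Y$ has exactly one 1 in each cell of $(a,b)$. For the $j$-th cell, this has probability $(j/\kappa)(1-\rho)^{j\tau^2-1}\ge j/(e\kappa)$. Therefore

$$
\Pr(\mathcal E_{ab})\ge\frac{\kappa!}{(e\kappa)^\kappa}\ge e^{-2\kappa}\ge8^{-\kappa}.
$$

Define $X=X(Y)$ by

$$
X_{ab}=x_{ab}\,\mathbf 1[\mathcal E_{ab}]/\Pr(\mathcal E_{ab}).
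$$

Then $\mathbb EX=x$ and $X\le8^\kappa x$.

Fix $(a,b)$ with $x_{ab}>0$ and an element $(k,l)$ of its $j$-th cell. The event $\mathcal F=\mathcal E_{ab}\cap\{Y_{kl}=1\}$ has probability $\Pr(\mathcal E_{ab})/(j\tau^2)$. We can sample $Y$ conditioned on $\mathcal F$ as follows. Draw an unconditioned copy $Y^0$ and clear all cells of $(a,b)$. Then put a 1 at $(k,l)$ and a 1 at a uniformly random element of each other cell.

Let $\Delta$ be the set of positions where $Y$ and $Y^0$ differ. At most $\kappa$ ones are inserted, and in expectation at most $\kappa$ are removed, so $\mathbb E|\Delta|\le2\kappa$. We now estimate the two normalizing factors under $\mathcal F$.

1. Row $k$ of $Y$ has expected sum at most $1+n\rho\le2$. Column $l$ has expected sum at most $1+n\rho+\kappa/\tau\le3$, because $\kappa\le\tau$. Thus $\sigma_{kl}(Y)$ has conditional mean at most 5.

2. The entries $X_{ab'}(Y)$ and $X_{ab'}(Y^0)$ can differ only if some $(k',l')\in\Delta$ has $l'\in L_{ab'}$. By (6),
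$$
\sum_{b'}X_{ab'}(Y)\le\sum_{b'}X_{ab'}(Y^0)+8^\kappa\delta|\Delta|,
$$
and the right-hand side has mean at most 2. The same argument applies to column $b$, using the sets $K_{a'b}$. Thus $\sigma_{ab}(X)$ has conditional mean at most 4.

By (2), we obtain

$$
\mathbb E[\bar X_{ab}\bar Y_{kl}]\ge\Pr(\mathcal F)\cdot\frac{x_{ab}}{\Pr(\mathcal E_{ab})}\cdot\frac1{20}=\frac{x_{ab}}{20j\tau^2}.
$$

Multiply by $p_{ak}d_{bl}$ and sum over all pairs $(a,b)$, their cells and the elements of these cells. This gives $M\ge\mathbb Ef(\bar X,\bar Y)\ge R/20$. ∎

For the lower bound we use random graphs. Below, $\|\cdot\|$ denotes the spectral norm of a matrix and the Euclidean norm of a vector.

**Proposition 2.** *Let $n^{1/4}\le d\le\sqrt{n\ln n}$. There are graphs with adjacency matrices $P,D$ such that*

1. *all degrees lie in $[d/2,2d]$;*
2. *$\|P-dU\|\le3\sqrt d$ and $\|D-dU\|\le3\sqrt d$;*
3. *$\mathrm{OPT}\le15\,n\ln n$, and $\mathrm{OPT}\le2n/\varepsilon$ if $d=n^{1/2-\varepsilon}$ with $\varepsilon>0$;*
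4. *$v_{AJ}\ge nd/160$.*

*Proof.* Take two independent random graphs with edge probability $d/n$. Property 1 holds with probability $1-o(1)$ by Chernoff's bound.

Property 2 follows from a theorem of Vu [10]. Consider a symmetric matrix whose entries on and above the diagonal are independent, centered, bounded by 1 in absolute value and of variance at most $\sigma^2$. There are constants $C,C'$ such that, if $\sigma\ge C'n^{-1/2}\ln^2n$, its norm is at most $2\sigma\sqrt n+C\sigma^{1/2}n^{1/4}\ln n$ with probability $1-o(1)$. We apply this with $\sigma^2=d/n$. The diagonal of $dU$ changes the norm by at most $d/n$.

For property 3, fix $P$ with at most $nd$ edges. Under a fixed permutation, the number of common edges is binomial with mean at most $d^2$. It reaches $T$ with probability at most $(ed^2/T)^T$. This is at most $n^{-2n}$ for $T=e^2n\ln n$. It is also at most $n^{-2n}$ for $T=n/\varepsilon$ if $d=n^{1/2-\varepsilon}$, since then $\varepsilon\le1/4$. A union bound over all permutations gives $\mathrm{OPT}\le2T$ with probability $1-o(1)$.

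Property 4 follows from property 1. Let the first graph have $m$ edges, and put

$$
u_a=\frac{\deg(a)-m/(n-1)}{n-2},\qquad\tilde p_{ak}=p_{ak}-u_a-u_k\quad(a\ne k).
$$

Then $\sum_{k\ne a}\tilde p_{ak}=0$ and $|u_a+u_k|\le5d/n$. Define $\tilde d_{bl}$ in the same way, and set $x=U$ and

$$
y_{abkl}=\frac1{n(n-1)}+\frac{\tilde p_{ak}\tilde d_{bl}}{10dn}\qquad(a\ne k,\ b\ne l).
$$

This array is symmetric and satisfies (1). It is nonnegative because $\tilde p_{ak}\tilde d_{bl}\ge-10d/n$. On edges we have $\tilde p_{ak},\tilde d_{bl}\ge1/2$, so $q(y)\ge(nd/2)^2/(40dn)=nd/160$. ∎

*Proof (Thm. 1).* Prop. 2 with $d=\sqrt{n\ln n}$ gives the lower bound. For the upper bound, apply Prop. 1 with $r=1$ and $\kappa=\lfloor(\log_2n)/12\rfloor$, so that $8^\kappa\le n^{1/4}$, and then Lemma 1.

The proof of Prop. 1 uses $M$ only to bound the expected value of $f$ on four pairs of matrices. These are $(x,x)$, $(x,U)$ and the pairs $(\bar X,\bar Y)$ from Lemmas 2 and 3. Given an optimal solution of the relaxation, each pair can be sampled in polynomial time. The algorithm rounds all four by Lemma 1 and returns the best permutation. ∎

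## 4 $s$-cuts for the linearization of Xia and Yuan

We can now answer the question raised in Sec. 1. Let

$$
\gamma(n,s)=\begin{cases}n/s&\text{if }1\le s\le\sqrt n,\\ \sqrt n&\text{if }\sqrt n\le s\le n^{3/2},\\ n^2/s&\text{if }n^{3/2}\le s\le n^2.\end{cases}
$$

**Theorem 2 ($s$-cuts).** *For all $1\le s\le n^2$,*

$$
\Omega\big(\gamma(n,s)/\log n\big)\le\Gamma(n,s)\le O\big(\gamma(n,s)\log^{18}n\big).
$$

*Furthermore, for every fixed $\varepsilon>0$,*

$$
\Gamma(n,s)=\begin{cases}\Theta(n/s)&\text{if }s\le\sqrt n/\ln^{18}n,\\ \Theta(\sqrt{n/\log n})&\text{if }n^{1+\varepsilon}\le s\le n^{3/2}/\sqrt{\ln n},\\ \Theta(n^2/s)&\text{if }s\ge n^{3/2+\varepsilon}.\end{cases}
$$

*The lower bounds are attained by symmetric 0/1 matrices.*

Up to logarithmic factors, cuts with $\sqrt n$ auxiliary variables are therefore necessary and sufficient to reach the worst-case quality of the linearization of Adams and Johnson. Surpassing it by a power of $n$ takes more than $n^{3/2}$ of them.

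### 4.1 Upper bounds by $AB$-cuts

The first two phases are attained by an explicit family of cuts. For a set $A$ of items and a set $B$ of locations, take the variables $y_{abkl}\ge0$ with $(a,b)\in A\times B$. Impose (1) and, for all $a\in A$, $b\in B$ and all $k,l$,

$$
\sum_{a'\in A}y_{a'bkl}\le x_{kl},\qquad\sum_{b'\in B}y_{ab'kl}\le x_{kl},\qquad z_{ab}\le\sum_{k,l}p_{ak}d_{bl}y_{abkl}.\tag{7}
$$

We call the inequalities that describe the projection of this system onto $(x,z)$ the *$AB$-cuts*. Every point $(x,z(x))$ with $x\in X_n$ extends to a solution by $y_{abkl}=x_{ab}x_{kl}$ for $k\ne a$ and $l\ne b$. Hence $AB$-cuts are $|A||B|$-cuts.

They are implied by the relaxation of Adams and Johnson, and they can be separated by a linear program with $O(|A||B|n^2)$ variables. For $|A|=|B|=1$, this program is the separation problem of the $ab$-cuts in [6].

**Proposition 3.** *Partition the items, and likewise the locations, into $r=\lceil n/s\rceil$ parts of size at most $s$. Let $x\in LX_n$, and let $(x,z)$ satisfy all $AB$-cuts in which one of $A,B$ is a part and the other is a single element. Then*

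$$
\sum_{a,b}z_{ab}=O\big(n/s+\sqrt n\log^{18}n\big)\,M.
$$

*Proof.* The systems (7) with $|B|=1$ combine to an array $y$ that satisfies (3) and (4). Those with $|A|=1$ combine to an array $y'$ that satisfies (3) and (5). Both arrays bound every $z_{ab}$ as in (7). They may differ, so Prop. 1 does not apply.

Scale $P$ and $D$ to have largest entry 1, so that $M\ge1$. Round entries below $n^{-2}$ to zero and all other entries down to a power of two. The resulting matrices $\hat P,\hat D$ satisfy $p_{ak}d_{bl}\le4\hat p_{ak}\hat d_{bl}+n^{-2}$.

We partition the support of each of them into *pieces*. On a piece $t$ the matrix has a constant value $w_t$. The piece has $E_t$ positions and meets $m_t$ rows and $h_t$ columns. Let $\beta_t$ be its largest number of positions in a row, and $\alpha_t$ its smallest number of positions in a column that it meets. Thus $\beta_t\le h_t\le n$ and $E_t\ge h_t\alpha_t$. With $\Lambda=\lfloor\log_2n\rfloor+1$, we require that every column contains at most $2\alpha_t$ positions of $t$ and that

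$$
m_t\beta_t\le4\Lambda h_t\alpha_t.\tag{8}
$$

To find a piece, take the remaining positions of one value. Group the rows by their number of positions into dyadic classes, and keep the class with the most positions. Then do the same with the columns of what has been kept. The result satisfies $m_t\beta_t\le2\Lambda E_t\le4\Lambda h_t\alpha_t$, and it contains at least a fraction $\Lambda^{-2}$ of the remaining positions. As there are $O(\Lambda)$ values, each matrix splits into at most $N=O(\Lambda^4)$ pieces.

Call a piece *narrow* if $h_t\le\sqrt n\le\alpha_t$, and *wide* otherwise. Let $H_{ab}$ be the part of $\sum_{k,l}\hat p_{ak}\hat d_{bl}y_{abkl}$ in which $(a,k)$ lies in a narrow piece of $\hat P$. Define $H'_{ab}$ in the same way from $y'$ and the narrow pieces of $\hat D$.

For pieces $t$ of $\hat P$ and $u$ of $\hat D$, put $g_{tu}(a,b)=w_tw_u\min(\beta_t,\beta_u)$ if $t$ meets row $a$ and $u$ meets row $b$, and $g_{tu}(a,b)=0$ otherwise. By (3) and (7),

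$$
z_{ab}\le\frac{x_{ab}}n+4H_{ab}+4H'_{ab}+4x_{ab}\min\Big(\sum_{t\text{ wide},\,u}g_{tu}(a,b),\ \sum_{t',\,u'\text{ wide}}g_{t'u'}(a,b)\Big).
$$

The minimum of two sums of nonnegative terms is at most the sum of all pairwise minima. For fixed $t,u,t',u'$, the pairs $(a,b)$ at which both terms are positive have total $x$-weight at most $\min(m_t,m_u,m_{t'},m_{u'})$. Lemma 5 below therefore gives

$$
\sum_{a,b}x_{ab}\min\big(g_{tu}(a,b),g_{t'u'}(a,b)\big)\le512\Lambda^2\sqrt n\,M.
$$

Bounding $H$ and $H'$ by Lemma 4 below, we obtain

$$
\sum_{a,b}z_{ab}\le\big(1+128(r+N\sqrt n)+2048N^4\Lambda^2\sqrt n\big)M.\qquad∎
$$

On narrow pieces, the missing one of the constraints (4) and (5) can be restored by averaging.

**Lemma 4.** *Both $\sum H_{ab}$ and $\sum H'_{ab}$ are at most $16(r+N\sqrt n)M$.*

*Proof.* By symmetry it suffices to treat $H$. If $(a,k)$ lies in a narrow piece $t$, let $\hat y_{abkl}$ be the average of $y_{a'bkl}$ over all $a'$ with $(a',k)\in t$. Otherwise let $\hat y_{abkl}=0$. Since $\hat P$ is constant on pieces, $\sum H_{ab}\le q(\hat y)$.

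Put $W_{kl}=\frac1n\sum_{a,b}y_{abkl}$. This matrix is substochastic by (3). Each average runs over at least $\sqrt n$ items, so

$$
\sum_a\hat y_{abkl}\le r\,x_{kl},\qquad\sum_b\hat y_{abkl}\le\sqrt n\,W_{kl}.
$$

For fixed $k$, (3) also gives $\sum_{b,l}\hat y_{abkl}\le1$ and $\sum_{a,l}\hat y_{abkl}\le1$. At most $N\sqrt n$ columns $k$ meet a narrow piece. Hence Lemma 2 applies to $\hat y/(r+N\sqrt n)$ with $\nu=(rx+\sqrt n\,W)/(r+N\sqrt n)$. ∎

For wide pieces we use the product form of the coefficients. If $y$ and $y'$ both gain much from their own pair of pieces, then exchanging the partners yields a good assignment.

**Lemma 5.** *Let $t,t'$ be pieces of $\hat P$ and $u,u'$ pieces of $\hat D$, where $t$ and $u'$ are wide. Put $m=\min(m_t,m_u,m_{t'},m_{u'})$, $\beta=\min(\beta_t,\beta_u)$ and $\beta'=\min(\beta_{t'},\beta_{u'})$. Then*

$$
V:=m\cdot\min(w_tw_u\beta,\ w_{t'}w_{u'}\beta')\le512\Lambda^2\sqrt n\,M.
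$$

*Proof.* We first show that any piece $t$ of $\hat P$ and any piece $u$ of $\hat D$ satisfy

$$
w_tw_u\min(m_t,m_u)\,\beta_t\beta_u\le16\Lambda^2nM,\tag{9}
$$

$$
w_tw_u\min(m_t,m_u,h_t\alpha_u,h_u\alpha_t)\le128\Lambda M.\tag{10}
$$

For (9), let $X_{ab}=1/\max(m_t,m_u)$ if $t$ meets row $a$ and $u$ meets row $b$, and $X_{ab}=0$ otherwise. Then $M\ge f(X,U)\ge w_tw_uE_tE_u/(n\max(m_t,m_u))$, and (8) gives the claim.

For (10), write the minimum as $8\Lambda Q$. Consider the array with value $Q/(E_tE_u)$ on all quadruples with $(a,k)\in t$ and $(b,l)\in u$, and zero elsewhere. Let $\nu_{kl}=1/\max(h_t,h_u)$ if $t$ meets column $k$ and $u$ meets column $l$, and $\nu_{kl}=0$ otherwise.

By (8), $2Q\le\min(h_t,h_u)\min(\alpha_t,\alpha_u)$. The sums of the array over $a$ or over $b$ are at most $2Q\max(\alpha_t,\alpha_u)/(E_tE_u)$, and hence at most $\nu_{kl}$. The other two sums in Lemma 2 are at most $Q\beta_t/E_t\le1$ and $Q\beta_u/E_u\le1$. Thus $w_tw_uQ\le16M$, which is (10).

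Now suppose that $V>512\Lambda^2\sqrt n\,M$. By (9), $V\beta\le16\Lambda^2nM$, so $\beta<\sqrt n$. In the same way, $\beta'<\sqrt n$. Put $\xi=m\beta/(4\Lambda)$ and $\xi'=m\beta'/(4\Lambda)$. By (8),

$$
h_t\alpha_t\ge\xi,\qquad h_u\alpha_u\ge\xi,\qquad\text{and so}\qquad\alpha_t,\alpha_u\ge\xi/n.
$$

By (10) and the assumption on $V$, the minimum in (10) is less than $\xi/\sqrt n<m$. It is therefore attained by $h_t\alpha_u$ or by $h_u\alpha_t$.

If $h_t\alpha_u<\xi/\sqrt n$, then $h_t<\sqrt n$ and $\alpha_t\ge\xi/h_t>\sqrt n\,\alpha_u\ge\sqrt n$. This is impossible because $t$ is wide. Hence $h_u\alpha_t<\xi/\sqrt n$. It follows that $h_u<\sqrt n$ and $h_t\ge\xi/\alpha_t>\sqrt n\,h_u$. Altogether,

$$
h_u\ge\beta,\qquad h_t\ge\beta\sqrt n,\qquad\alpha_u\ge\xi/\sqrt n,\qquad\alpha_t\ge\xi/n.
$$

Since $u'$ is wide, the same reasoning gives

$$
h_{t'}\ge\beta',\qquad h_{u'}\ge\beta'\sqrt n,\qquad\alpha_{t'}\ge\xi'/\sqrt n,\qquad\alpha_{u'}\ge\xi'/n.
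$$

Each of $h_t\alpha_{u'}$, $h_{u'}\alpha_t$, $h_{t'}\alpha_u$ and $h_u\alpha_{t'}$ is thus at least $m\beta\beta'/(4\Lambda\sqrt n)$. Put $Z=m\sqrt{\beta\beta'}/(4\Lambda\sqrt n)$. As $1\le\beta\beta'\le n$, these four products and $m$ are all at least $Z$.

Apply (10) to the pairs $(t,u')$ and $(t',u)$, and take the geometric mean. This gives $\sqrt{w_tw_uw_{t'}w_{u'}}\,Z\le128\Lambda M$, and therefore

$$
V\le m\sqrt{w_tw_u\beta\cdot w_{t'}w_{u'}\beta'}\le512\Lambda^2\sqrt n\,M,
$$

a contradiction. ∎

### 4.2 Lower bounds for arbitrary cuts

To bound $v_s$ from below, we need points that satisfy all $s$-cuts. The following lemma provides them.

**Lemma 6.**

1. *Let $x'\in LX_n$ and $x=(x'+2U)/3$, and let $S$ be a set of pairs. Suppose that a random matching $\mu$ has at most $n/2$ pairs, $\mathbb E\mu\le x'$, and $\mathbb Ez_{ab}(\mu)\ge3z_{ab}$ for all $(a,b)\in S$. Then $(x,z)$ satisfies every cut whose auxiliary variables are indexed by $S$.*
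2. *If $s'\ge s$, then $v_{s'}\ge v_s/\lceil s'/s\rceil$.*

*Proof.* For the first claim, complete $\mu$ to a permutation uniformly at random. Each pair is added with probability at most $2/n$, so the result has a mean $x''\le3x$. The matrix $(3x-x'')/2$ lies in $LX_n$ and is thus the mean of another random permutation. Use the first permutation with probability $1/3$ and the second otherwise. The mixture $\pi$ has mean $x$ and satisfies $\mathbb Ez_{ab}(\pi)\ge z_{ab}$ on $S$. Taking expectations in the cut proves the claim.

For the second claim, split the left-hand side of an $s'$-cut into $\lceil s'/s\rceil$ groups of at most $s$ terms. Since $z(x)\ge0$, each group together with the original right-hand side is an $s$-cut. Averaging these cuts shows that if $(x,z)$ satisfies all $s$-cuts, then $(x,z/\lceil s'/s\rceil)$ satisfies all $s'$-cuts. ∎

*Example 1 (Sparse cuts fall short of Adams and Johnson by a factor $n/s$).* Let $P$ be the cycle $1,\dots,n$, and let $D$ be the star with center 1. Every solution of the relaxation of Adams and Johnson has value $2\sum_{a,k}p_{ak}x_{k1}=4$. Hence $v_{AJ}=\mathrm{OPT}=4$.

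Put $z_{ab}=1/(3n)$ for $b\ne1$, and $z_{a1}=0$. Given $(a,b)$ with $b\ne1$, let $\mu=\{(a,b),(a+1,1)\}$ with probability $1/n$, with items numbered modulo $n$, and let $\mu$ be empty otherwise. By Lemma 6, $(U,z)$ satisfies all 1-cuts, and

$$
v_s\ge\frac{n-1}{12s}\,v_{AJ}.
$$

In particular, the linearization of Xia and Yuan with all $ab$-cuts is weaker than that of Adams and Johnson by a factor of order $n$ in the worst case.

On the graphs of Prop. 2, even much denser cuts have little effect.

**Proposition 4.** *Let $P,D,d$ be as in Prop. 2, and let $s\le n^2/d$. Then $v_s=\Omega(nd)$.*

*Proof.* Fix a set $S$ of at most $s$ pairs. Let $\mathcal N_{ab}=\{(k,l):p_{ak}d_{bl}=1\}$, so that $|\mathcal N_{ab}|\ge d^2/4$. We first select large subsets of the $\mathcal N_{ab}$, $(a,b)\in S$, that overlap little.

From $P\otimes D-d^2\,U\otimes U=(P-dU)\otimes D+dU\otimes(D-dU)$ we get $\|P\otimes D-d^2\,U\otimes U\|\le9d^{3/2}$. For a nonempty $S'\subseteq S$, let $c=(P\otimes D)\mathbf 1_{S'}$. Its entry $c_{kl}$ counts the pairs $(a,b)\in S'$ with $(k,l)\in\mathcal N_{ab}$. Since $|S'|\le n^2/d$,

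$$
\sum_{(a,b)\in S'}\ \sum_{(k,l)\in\mathcal N_{ab}}c_{kl}=\|c\|^2\le\Big(\frac{d^2|S'|}n+9d^{3/2}\sqrt{|S'|}\Big)^2\le100\,d^3|S'|.
$$

For some $(a,b)\in S'$ the inner sum is therefore at most $100d^3$. For this pair, the set $G_{ab}=\{(k,l)\in\mathcal N_{ab}:c_{kl}\le800d\}$ has at least $d^2/8$ elements.

Start with $S'=S$, choose such a pair, remove it from $S'$, and repeat. Every $(k,l)$ ends up in at most $800d$ of the sets $G_{ab}$. Indeed, when it is selected for the first time, it lies in $\mathcal N_{ab}$ for at most $800d$ of the remaining pairs. The matrices $\eta^{ab}=\mathbf 1_{G_{ab}}/(2d)$ are substochastic, each has total weight at least $d/16$, and $\sum_{(a,b)\in S}\eta^{ab}_{kl}\le400$ for all $k,l$.

Now activate each $(a,b)\in S$ independently with probability $\theta/n$, where $\theta=10^{-4}$. The *star* of an active pair consists of $(a,b)$ and an independently drawn matching with mean $\eta^{ab}$. It is a matching with at most $2d+1\le n/4$ pairs. The expected number of stars containing a given pair is at most $401\theta/n<0.05/n$.

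Form the union of all stars, and delete every pair that shares a row or a column with a pair of another star. If the stars had more than $n/2$ pairs in total, delete everything. The result is a matching $\mu$ with at most $n/2$ pairs and $\mathbb E\mu\le U$.

Condition on $(a,b)$ being active and on its star, and let $(k,l)$ be a further pair of this star. The other stars meet one of the rows $a,k$ or the columns $b,l$ with probability at most $0.2$. They have more than $n/4$ pairs with probability at most $0.2$. Both $(a,b)$ and $(k,l)$ thus survive with probability at least $1/2$, and $\mathbb Ez_{ab}(\mu)\ge\theta d/(32n)$.

As $S$ was arbitrary, Lemma 6 shows that the point with $x=U$ and all $z_{ab}=\theta d/(96n)$ satisfies every $s$-cut. ∎

*Proof (Thm. 2).* We have three upper bounds.

1. Prop. 3 and Lemma 1 give $\Gamma(n,s)=O(n/s+\sqrt n\log^{18}n)$.

2. Let $s\ge n^{1+\varepsilon}$. Partition the items and the locations into $r=\lceil n/\lfloor\sqrt s\rfloor\rceil=O(n^{1/2-\varepsilon/2})$ parts of size at most $\sqrt s$. The systems (7) for all pairs of parts combine to one array that satisfies (3)–(5). Prop. 1 with $\kappa=\lfloor\varepsilon(\log_2n)/12\rfloor$ gives $\Gamma(n,s)=O(\sqrt{n/\log n})$.

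3. For every set $S$ of at most $s$ pairs, $\sum_Sz_{ab}\le\mathrm{OPT}$ is an $s$-cut. Hence $\Gamma(n,s)\le\lceil n^2/s\rceil$.

For the lower bounds, Example 1 gives $\Gamma(n,s)=\Omega(n/s)$. Props. 2 and 4 with $d=\sqrt{n\ln n}$ give $\Gamma(n,s)=\Omega(\sqrt{n/\log n})$ for $s\le n^{3/2}/\sqrt{\ln n}$. By part 2 of Lemma 6, they give $\Omega(n^2/(s\log n))$ for all larger $s$.

Finally, assume without loss of generality that $\varepsilon\le1/4$, and take $d=n^{1/2-\varepsilon}$. The same propositions give $\Gamma(n,\lfloor n^2/d\rfloor)=\Omega(\varepsilon d)$. Part 2 of Lemma 6 extends this to $\Gamma(n,s)=\Omega(\varepsilon n^2/s)$ for $s\ge n^{3/2+\varepsilon}$. Together these bounds prove all claims. ∎

Prop. 3 uses only cuts within a single row or column of $z$. The strongest formulation in the class of Hof and Walter [5] therefore has integrality gap $O(\sqrt n\log^{18}n)$. However, it does not reach the order in Thm. 1.

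*Example 2 (Row and column cuts leave a gap of order $\sqrt n$).* Let $n=h^2$, and let $P$ consist of $h$ disjoint stars with $h-1$ leaves each. Denote the center adjacent to a leaf $a$ by $c(a)$. Let $D$ be the wheel with center 1, and let $b^+$ be the successor of $b$ on its rim. In the relaxation of Adams and Johnson, the rim contributes at most $4h$ and the spokes at most $2h$. Hence $\mathrm{OPT}\le v_{AJ}\le6\sqrt n$.

Choose $x^0\in LX_n$ with $x^0_{k1}=1/h$ for all centers $k$, and let $x'=(U+x^0)/2$. Put $z_{ab}=1/(6n)$ if $a$ is a leaf and $b\ne1$, and $z_{ab}=0$ otherwise.

- For the row of a leaf $a$, take $\mu=\{(a,b),(c(a),b^+)\}$ with probability $1/(2n)$ for each $b\ne1$.
- For a column $b\ne1$, take $\mu=\{(a,b),(c(a),1)\}$ with probability $1/(2n)$ for each leaf $a$.

In all other cases let $\mu$ be empty. Then $\mathbb E\mu\le x'$. By Lemma 6, the point $((x'+2U)/3,z)$ satisfies every cut within a row or column, and its value is $\Omega(n)$.

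## 5 Outlook

We determined the integrality gap of the linearization of Adams and Johnson up to a constant factor, which also improves the approximation ratio of the maximum QAP. We then showed that the gap of the linearization of Xia and Yuan passes through three phases as its cuts become denser. In the first two phases, the polynomially separable $AB$-cuts are as good in the worst case as all $s$-cuts together, up to logarithmic factors.

These logarithmic factors remain undetermined when $s$ lies roughly between $\sqrt n$ and $n$, and when $s$ is close to $n^{3/2}$. We have not tried to optimize the exponent 18. Future work also includes a deterministic version of the algorithm in Thm. 1 and computational tests of $AB$-cuts in a Branch and Cut approach.

## References

1. Adams, W.P., Johnson, T.A.: Improved linear programming-based lower bounds for the quadratic assignment problem. In: Quadratic Assignment and Related Problems, DIMACS Ser. Discrete Math. Theoret. Comput. Sci., vol. 16, pp. 43–75 (1994)
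2. Dey, S.S., Molinaro, M., Wang, Q.: How good are sparse cutting-planes? arXiv:1405.1789 (2014)
3. Ding, J., Du, H., Gong, S.: A polynomial-time approximation scheme for the maximal overlap of two independent Erdős–Rényi graphs. arXiv:2210.07823 (2022)
4. Du, H., Gong, S., Huang, R.: The algorithmic phase transition of random graph alignment problem. arXiv:2307.06590 (2023)
5. Hof, H.A., Walter, M.: Geometry of the reformulation-linearization-technique: domination of disjunctions. arXiv:2511.13805 (2025)
6. Huber, C., Riedl, W.F.: The quadratic assignment problem: the linearization of Xia and Yuan is weaker than the linearization of Adams and Johnson and a family of cuts to narrow the gap. arXiv:1710.02472 (2017)
7. Kaufman, L., Broeckx, F.: An algorithm for the quadratic assignment problem using Bender's decomposition. European J. Oper. Res. **2**(3), 207–211 (1978)
8. Makarychev, K., Manokaran, R., Sviridenko, M.: Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm. ICALP 2010; arXiv:1403.7721
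9. Nagarajan, V., Sviridenko, M.: On the maximum quadratic assignment problem. Math. Oper. Res. **34**(4), 859–868 (2009)
10. Vu, V.H.: Spectral norm of random matrices. Combinatorica **27**(6), 721–736 (2007)
11. Xia, Y., Yuan, Y.X.: A new linearization method for quadratic assignment problems. Optim. Methods Softw. **21**(5), 805–818 (2006)
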